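\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\beps}{\bm{\epsilon}}

\begin{document}
\title{Exact Error Exponents for Energy-Limited Position Recovery in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimate of the support of a sparse signal can be judged by the distance between the estimated and the true positions. We ask how small this distance can be made in white Gaussian noise by the best measurement matrix and the best estimator, biased or not.

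We first consider the energy-limited regime, in which the received energy $A$ per nonzero entry grows and the number of measurements $m$ satisfies $m/A\to\infty$. For one entry of known amplitude, we determine exactly which positive error exponents can be attained simultaneously at any fixed finite set of exponential distance scales. The answer is a single explicit inequality. It is also the bit-wise unequal error protection region of the infinite-bandwidth Gaussian channel for layers of positive rate. We deduce the exact exponent of the $\alpha$-th moment of the position error, for every $\alpha>0$ and any fixed number of entries of equal known amplitude. We also obtain the optimal exponent in the classical problem of modulating a continuous parameter without a bandwidth limit, for every moment and every fixed dimension. Burnashev had found it for a scalar parameter and $\alpha\ge2$.

At a fixed signal-to-noise ratio $P$ per measurement, we prove that the worst-case mean square error of a scalar parameter is at least $(1+P/6)^{-m}e^{-o(m)}$. For large $P$, only the constant $6$ could be improved.
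\end{abstract}

\section{Introduction}
Compressed sensing recovers a $k$-sparse vector in $\R^p$ from $m\ll p$ linear measurements~\cite{Donoho,CRT}. When the indices stand for delays, angles or frequencies, missing a position by one step is much less serious than missing it by $p/2$ steps. Hormati, Karbasi, Mohajer and Vetterli~\cite{HKMV} therefore measured the error by the Euclidean distance between the ordered supports. They bounded it from below for unbiased estimators, using the Hammersley--Chapman--Robbins inequality, and from above for maximum likelihood.

We study the smallest such error over all matrices and all estimators. The question is difficult even for $k=1$, because the error has many scales. A designer may give similar columns to nearby positions, accepting frequent small errors in return for rare large ones. Converse theorems for channel coding constrain each scale separately, but they do not say how the scales compete for one energy budget. For $k=1$ and $p\to\infty$, this is the parameter modulation problem that goes back to Shannon~\cite{Shannon}.

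Our results are expressed through the function
\begin{equation}\label{eq:Gamma}
\Gamma(\gamma)=\begin{cases}(1+\sqrt\gamma)^2,&0\le\gamma\le1,\\ 2(1+\gamma),&\gamma\ge1.\end{cases}
\end{equation}
Let $A$ be the received energy of one entry, in units of the noise variance. Write the position of a single entry of known amplitude as a fixed number of digits, each of positive rate. Plot the required error exponents against the cumulative rate, starting from the least significant digit. Let $\gamma_i$ be the slope of the greatest convex minorant of this plot over digit $i$, which has rate $r_i$. When $A\to\infty$ and $m/A\to\infty$, we prove that positive exponents are attainable if and only if
\[
2\sum_i r_i\,\Gamma(\gamma_i)\le1 .
\]
It follows that, in this regime, the smallest worst-case $\alpha$-th moment of the error in a parameter from $[0,1]^d$ is
\[
\exp\left(-\frac{\alpha A}{2d\,\Gamma(\alpha/d)}+o(A)\right)
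\]
for every $\alpha>0$ and every fixed $d$. A corresponding formula holds for a fixed number of entries of equal known amplitude. At a fixed signal-to-noise ratio (SNR) per measurement, we prove that $\Gamma$ is a lower bound on the SNR loss relative to capacity. We do not determine the exact exponent in that regime.

The lower bounds come from an auxiliary channel that runs in continuous time. It splits the signal into one contribution per digit, using running conditional means, and attenuates each contribution by its own factor. The cost of making the true noise imitate this channel is a weighted sum of the informations gained about the digits. The cost can therefore be bounded by counting digits, whatever the geometry of the columns.

Section~\ref{sec:prev} reviews earlier work and Section~\ref{sec:prob} states the problem. Section~\ref{sec:lower} proves the lower bounds and the resulting necessary conditions on $m$. Section~\ref{sec:ach} gives the constructions. The lemmas are proved in the Appendix.

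\section{Previous Work}\label{sec:prev}
Most results on noisy support recovery concern the probability of any error or the number of wrong indices; see~\cite{Wainwright,ASZ}. For fixed $k$, Jin, Kim and Rao~\cite{JKR} showed that the best number of measurements for vanishing average error probability is given by the capacity of a Gaussian multiple access channel. For the position error, \cite{HKMV} gives the necessary condition $m\ge\sigma^2\log(p-k)/\theta_{\min}^2$ for unbiased estimators and Gaussian matrices.

In parameter modulation, the standard scheme quantizes the parameter and sends one of a set of orthogonal signals~\cite{WJ}. Lower bounds on the error were developed by Ziv and Zakai~\cite{ZZ} and others. Burnashev~\cite{Bur84,Bur85} proved that the standard scheme has the optimal exponent for a scalar parameter and $\alpha\ge2$. In particular, the best mean square error is $e^{-A/6+o(A)}$. To our knowledge, the exponent was not known for general $\alpha$ and $d$. Merhav~\cite{Mer12} found the best exponent for exceeding one prescribed distance, which corresponds to one layer below. Moment bounds for discrete memoryless channels and for band-limited channels appear in~\cite{Mer14} and~\cite{WM}.

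Giving different exponents to different digits is called bit-wise unequal error protection. Borade, Nakibo\u{g}lu and Zheng~\cite{BNZ} showed that, without feedback, even one bit cannot have a positive exponent when the total rate approaches capacity. Variable-length codes with feedback are treated in~\cite{NGZC}. Our result concerns fixed-length codes without feedback, at all rates below capacity.

Several ingredients of our proofs are classical. Changing the channel law, averaging over pairs at zero rate, and splitting the block in two are ideas from the converses for the reliability function~\cite{SGB,Gallager}. The link between information and causal estimation error is due to Duncan~\cite{Duncan}, and the covariance estimate we use is familiar from stochastic localization~\cite{Eldan}. The constructions use superposition~\cite{Cover}, the Fano metric with Gallager's bounding method~\cite{Gallager}, and multilevel coding~\cite{IH}. The new ingredient is the auxiliary channel of Section~\ref{sec:lower}.

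\section{Problem Statement}\label{sec:prob}
We observe
\[
\by=\bPhi\btheta+\beps,\qquad \beps\sim\mathcal N(0,\sigma^2\mathbf I_m),
\]
where every column of $\bPhi\in\R^{m\times p}$ has squared norm at most $m$. No other assumption is made on $\bPhi$; in particular, columns may coincide. The vector $\btheta$ has exactly $k$ nonzero entries, and $\bs$ lists their positions in increasing order. In the class $C$ these entries have magnitude at least $\theta_{\min}$. In the subclass $C_0$ they all equal $\theta_{\min}$. We put
\[
P=\theta_{\min}^2/\sigma^2,\qquad A=mP,
\]
and normalize $\sigma=1$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. For $\alpha>0$, define
\[
D_\alpha(C)=\inf_{\bPhi,\,\hat{\bs}}\ \sup_{\btheta\in C}\E\|\hat{\bs}(\by)-\bs\|^\alpha ,
\]
and define $D_\alpha(C_0)\le D_\alpha(C)$ in the same way. The error metric of~\cite{HKMV} is the case $\alpha=2$.

In the continuous problem, each $\bs\in[0,1]^d$ is assigned a signal $\bx_{\bs}\in\R^m$ with $\|\bx_{\bs}\|^2\le A$, and $\by=\bx_{\bs}+\beps$. We write $D_{\alpha,d}$ for the infimum of $\sup_{\bs}\E\|\hat{\bs}-\bs\|^\alpha$ over all signal assignments and estimators.

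Both problems reduce to the following one. A \emph{profile} consists of rates $r_1,\dots,r_L>0$ and exponents $0<F_1\le\dots\le F_L$. A \emph{layered code} with this profile is a sequence of codes, with $A\to\infty$, of the following form. The message is $J=(J_1,\dots,J_L)$, where digit $J_i$ takes $M_i=e^{r_iA+o(A)}$ values and $J_L$ is the most significant digit. The signals satisfy $\|\bx_J\|^2\le A$. The decoder sees $\by=\bx_J+\beps$, and
\begin{equation}\label{eq:profile}
\max_J\ \Pr\left((\hat J_i,\dots,\hat J_L)\ne(J_i,\dots,J_L)\right)\le e^{-F_iA+o(A)},\qquad i=1,\dots,L .
\end{equation}
Let $R_0=0$ and $R_i=r_1+\dots+r_i$. Take the greatest convex minorant of the points $(0,0),(R_1,F_1),\dots,(R_L,F_L)$, and let $\gamma_i$ be its slope on $[R_{i-1},R_i]$. Then
\begin{equation}\label{eq:hull}
0<\gamma_1\le\dots\le\gamma_L,\qquad \sum_{l\le i}\gamma_lr_l\le F_i,\qquad \sum_{l\le L}\gamma_lr_l=F_L .
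\end{equation}
Finally, for $0<r<1/2$, let $E(r)$ be the solution of $2r\,\Gamma(E/r)=1$:
\[
E(r)=\begin{cases}1/4-r,&r\le1/8,\\ (1/\sqrt2-\sqrt r)^2,&r\ge1/8.\end{cases}
\]
This is the reliability function of the infinite-bandwidth Gaussian channel~\cite{Gallager}. Throughout, $k$, $d$, $\alpha$ and the profile are fixed as $A\to\infty$.

\section{Lower Bounds from an Auxiliary Channel}\label{sec:lower}
Fix a layered code and gains $a_1,\dots,a_L\in[1/2,1]$. Let $\pi$ be a strictly positive distribution on the messages. For a message $j$ and $0\le i\le L$, define
\[
\bmu_i(j,\pi)=\E_\pi[\bx_J\mid J_{>i}=j_{>i}],
\]
where $J_{>i}=(J_{i+1},\dots,J_L)$. Thus $\bmu_0=\bx_j$, while $\bmu_L$ does not depend on $j$. Put
\[
\bD_i=\bmu_{i-1}-\bmu_i,\qquad \bm b(j,\pi)=\sum_{i=1}^La_i\bD_i(j,\pi).
\]
Let $W$ be a standard Brownian motion in $\R^m$ on the time interval $[0,1]$. Solve the finite system
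\begin{equation}\label{eq:sde}
d\ell_j=\langle\bm b(j,\pi_t),dW\rangle-\tfrac12\|\bm b(j,\pi_t)\|^2dt,\qquad \ell_j(0)=0,\qquad \pi_t(j)\propto e^{\ell_j(t)} .
\end{equation}
The coefficients are bounded Lipschitz functions of $(\ell_j)$, so there is a unique strong solution~\cite{KS}. Let $\Q$ be the law of $(J,W)$ under which $J$ is uniform and, given $J=j$, the path $W$ has density $e^{\ell_j(1)}$ with respect to Wiener measure.

From now on $\bmu_i$, $\bD_i$ and $\bm b$ are evaluated at $(J,\pi_t)$. In this section, expectations and informations involving $W$ refer to $\Q$. Let $\G_i(t)$ be generated by $J_{>i}$ and $W_{[0,t]}$. We write $o_\Q(A)$ for a random term that tends to zero in probability after division by $A$.

\begin{lemma}\label{lem:aux}
The following hold under $\Q$, uniformly in $m$ and $v\in[0,1]$.
\begin{itemize}
\item[(a)] The process $B=W-\int\bm b\,dt$ is a $\G_0$-Brownian motion. The law of $J$ given $W_{[0,t]}$ is $\pi_t$. The marginal law of $W$ is Wiener measure.
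\item[(b)] The variable $V_i(v)=\frac12a_i^2\int_0^v\|\bD_i\|^2dt$ satisfies
\[
\E V_i(v)=I(J_i;W_{[0,v]}\mid J_{>i}),\qquad V_i(v)\le r_iA+o_\Q(A).
\]
\item[(c)] The matrix $\Sigma_i(t)=\mathrm{cov}(\bx_J\mid\G_i(t))$ satisfies $\E\int_0^1\|\Sigma_i\|_F^2\,dt\le4A$. If $\bm h$ is $\G_i$-adapted and $\|\bm h\|\le2\sqrt A$, then $\int_0^v\langle\bm h,\bD_i\rangle dt=o_\Q(A)$.
\end{itemize}
\end{lemma}

The next lemma transfers an error under an auxiliary law to the true channel.

\begin{lemma}\label{lem:change}
On a filtered space with law $\Q$, let $J$ be known at time $0$, let $B$ be a Brownian motion, and let $\bm e$ be adapted with $\|\bm e\|=O(\sqrt A)$. Apply the decoder of a layered code to
\begin{equation}\label{eq:tilt}
\by=\bx_J+B(1)-\int_0^1\bm e\,dt .
\end{equation}
Suppose that, on an event whose probability is bounded away from zero, one of the digits $i,\dots,L$ is decoded wrongly and $\frac12\int_0^1\|\bm e\|^2dt\le fA+o_\Q(A)$. Then $F_i\le f$.
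\end{lemma}

\subsection{Performance Lower Bound}
\begin{theorem}\label{thm:conv}
For any number of measurements, the profile of a layered code satisfies
\begin{equation}\label{eq:region}
2\sum_{i=1}^Lr_i\,\Gamma(\gamma_i)\le1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Choose $0<\beta_i<\min\{\gamma_i,1\}$ and set $a_i=1/(1+\sqrt{\beta_i})$, so that $(1-a_i)^2=\beta_ia_i^2$. For $l'>l$ the process $\bD_{l'}$ is $\G_l$-adapted. Parts (b) and (c) of Lemma~\ref{lem:aux} therefore give
\begin{equation}\label{eq:cost}
\frac12\int_0^1\Big\|\sum_{l\le i}(1-a_l)\bD_l\Big\|^2dt=\sum_{l\le i}\beta_lV_l(1)+o_\Q(A)\le A\sum_{l\le i}\beta_lr_l+o_\Q(A).
\end{equation}

\emph{Step 1: the auxiliary channel conveys every digit.} We claim that
\begin{equation}\label{eq:decoded}
I(J_i;W\mid J_{>i})=r_iA-o(A),\qquad i=1,\dots,L .
\end{equation}
Otherwise $H(J_i\mid J_{>i},W)\ge\varepsilon A$ along a subsequence, for some $i$ and some $\varepsilon>0$. Feed the decoder with
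\begin{equation}\label{eq:h}
\by=W(1)+\int_0^1\bm h_i\,dt,\qquad \bm h_i=\bmu_i-\sum_{l>i}a_l\bD_l .
\end{equation}
This is a function of $(J_{>i},W)$. By Fano's inequality, digit $i$ is decoded wrongly with probability at least $\varepsilon/r_i-o(1)$. Moreover, $\by$ has the form~\eqref{eq:tilt} with
\[
\bm e=\bx_J-\bm b-\bm h_i=\sum_{l\le i}(1-a_l)\bD_l .
\]
Lemma~\ref{lem:change} and~\eqref{eq:cost} give $F_i\le\sum_{l\le i}\beta_lr_l$, which contradicts~\eqref{eq:hull}.

\emph{Step 2: the energy that remains.} At each time, $\bmu_L,\bmu_{L-1},\dots,\bmu_0$ are conditional means of $\bx_J$ on increasing $\sigma$-fields. Hence
\[
\E\|\bmu_L\|^2+\sum_i\E\|\bD_i\|^2=\E\|\bx_J\|^2\le A .
\]
Integrating over time, and using Lemma~\ref{lem:aux}(b) and~\eqref{eq:decoded}, we get
\begin{equation}\label{eq:left}
\E\int_0^1\|\bmu_L\|^2dt\le\nu A+o(A),\qquad \nu=1-2\sum_ir_i(1+\sqrt{\beta_i})^2 .
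\end{equation}
In particular $\nu\ge0$.

\emph{Step 3: the remaining energy limits $F_L$.} Fix $K\ge2$. Divide the values of $J_L$ into $K$ groups of nearly equal size. Each group defines a layered code with the same profile, so Steps 1 and 2 apply to it. Solve~\eqref{eq:sde} for every group with the same path $W$. Let $\Q^\kappa$ be the law for group $\kappa$, and let $\bm c^\kappa$ be its process $\bmu_L$.

Each $\bm c^\kappa$ is a functional of $W$ alone, and $W$ has the Wiener law under every $\Q^\kappa$. Summing over ordered pairs,
\[
\sum_{\kappa\ne\kappa'}\|\bm c^\kappa-\bm c^{\kappa'}\|^2\le2K\sum_\kappa\|\bm c^\kappa\|^2 .
\]
By~\eqref{eq:left}, some pair $\kappa\ne\kappa'$ satisfies $\E\int_0^1\|\bm c^\kappa-\bm c^{\kappa'}\|^2dt\le\frac{2K}{K-1}\nu A+o(A)$. Fix $\eta>0$. By Markov's inequality, the event
\[
\Omega=\left\{\int_0^1\|\bm c^\kappa-\bm c^{\kappa'}\|^2dt\le\Big(\frac{2K\nu}{K-1}+\eta\Big)A\right\}
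\]
has Wiener probability bounded away from zero. Feed the decoder with
\[
\by=W(1)+\frac12\int_0^1(\bm c^\kappa+\bm c^{\kappa'})\,dt .
\]
Its output depends only on $W$ and cannot belong to both groups. After exchanging $\kappa$ and $\kappa'$ if necessary, the output lies outside group $\kappa$ on a part of $\Omega$ that carries at least half of its probability. Under $\Q^\kappa$ this is an error in digit $L$, and~\eqref{eq:tilt} holds with
\[
\bm e=\sum_{l\le L}(1-a_l)\bD_l+\tfrac12(\bm c^\kappa-\bm c^{\kappa'}).
\]
The cross term between the two summands integrates to $o_\Q(A)$ by Lemma~\ref{lem:aux}(c). Lemma~\ref{lem:change} and~\eqref{eq:cost} now give
\[
F_L\le\sum_i\beta_ir_i+\frac{K\nu}{4(K-1)}+\frac\eta8 .
\]
Let $\eta\to0$ and $K\to\infty$, and substitute $F_L=\sum_i\gamma_ir_i$. The result is
\[
2\sum_ir_i\left[(1+\sqrt{\beta_i})^2+2(\gamma_i-\beta_i)\right]\le1 .
\]
As $\beta_i\to\min\{\gamma_i,1\}$, the bracket tends to $\Gamma(\gamma_i)$.
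\end{IEEEproof}

\begin{example}
For $L=1$, condition~\eqref{eq:region} is the classical bound $F_1\le E(r_1)$. For $L=2$ with $F_1\to0$ and $r_2\to0$, it becomes $F_2\le(1-2r_1)/4$. This exceeds $E(r_1)$ for $0<r_1<1/2$ and vanishes at capacity, in agreement with~\cite{BNZ}.
\end{example}

\subsection{Necessary Conditions}
When all gains are equal, the auxiliary channel is equivalent to a Gaussian channel of lower SNR. This brings the number of measurements into the bound.

\begin{theorem}\label{thm:m}
Let $A=mP$ with $P$ fixed, and let $\gamma>0$. If a layered code has $F_i\ge\gamma R_i$ for all $i$, then its rate per measurement satisfies
\[
R_LP\le\frac12\log\left(1+\frac P{\Gamma(\gamma)}\right).
\]
\end{theorem}

\begin{IEEEproof}
Take all gains equal to $a$, so that $\bm b=a(\bx_J-\bmu_L)$. Put
\[
Z(t)=W(t)+a\int_0^t\bmu_L\,dt'=at\,\bx_J+B(t).
\]
By~\eqref{eq:sde}, $\pi_t(j)\propto\exp\big(a\langle\bx_j,Z(t)\rangle-a^2t\|\bx_j\|^2/2\big)$, which is the posterior given $Z(t)$. Therefore
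\begin{equation}\label{eq:cap}
I(J;W_{[0,v]})=I(J;Z(v))\le\frac m2\log(1+a^2vP).
\end{equation}
If $\gamma\le1$, take $a=1/(1+\sqrt\beta)$ with $\beta<\gamma$. Since $\gamma_1=\min_iF_i/R_i\ge\gamma$, Step 1 above applies. Summing~\eqref{eq:decoded} over $i$, using~\eqref{eq:cap} and letting $\beta\to\gamma$ proves the claim.

If $\gamma>1$, take $a=1/2$ and fix $2/(1+\gamma)<v'<v<1$. It suffices to show that $R_LP\le\frac12\log(1+vP/4)$. Suppose not. By~\eqref{eq:cap} and the chain rule, some $i$ has $H(J_i\mid\G_i(v))\ge\varepsilon A$ along a subsequence. By Lemma~\ref{lem:aux}(c), there is a deterministic time $\tau\in[v',v]$ with $\E\|\Sigma_i(\tau)\|_F^2=O(A)$.

Using independent randomness, draw $J'$ from the law of $J$ given $\G_i(\tau)$. With $\bm h_i$ as in~\eqref{eq:h}, feed the decoder with
\[
\by=W(\tau)+\int_0^\tau\bm h_i\,dt+\frac{1-\tau}2(\bx_J+\bx_{J'})+B(1)-B(\tau).
\]
The triples $(J,J',\by)$ and $(J',J,\by)$ have the same law. So digit $i$ is decoded wrongly with probability at least $\frac12\Q(J_i\ne J_i')$, which is bounded away from zero by Fano's inequality. Here~\eqref{eq:tilt} holds with $\bm e=(\bx_J-\bmu_i)/2$ before time $\tau$ and $\bm e=(\bx_J-\bx_{J'})/2$ afterwards.

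As in~\eqref{eq:cost}, the cost before time $\tau$ is
\begin{equation}\label{eq:first}
\frac18\int_0^\tau\|\bx_J-\bmu_i\|^2dt\le R_iA+o_\Q(A).
\end{equation}
Let $\bar{\bmu}=\tau^{-1}\int_0^\tau\bmu_i\,dt$. By convexity, $\|\bx_J-\bar{\bmu}\|^2\le8R_iA/\tau+o_\Q(A)$. Conditioning on $\G_i(\tau)$ shows that
\begin{align*}
\E\langle\bx_J-\bmu_i(\tau),\,\bmu_i(\tau)-\bar{\bmu}\rangle^2&\le4A\,\E\|\Sigma_i(\tau)\|_F=O(A^{3/2}),\\
\E\langle\bx_J-\bmu_i(\tau),\,\bx_{J'}-\bmu_i(\tau)\rangle^2&=\E\|\Sigma_i(\tau)\|_F^2=O(A).
\end{align*}
The first estimate gives $\|\bx_J-\bmu_i(\tau)\|^2\le8R_iA/\tau+o_\Q(A)$, and the same bound holds for $J'$ by symmetry. The second then gives $\|\bx_J-\bx_{J'}\|^2\le16R_iA/\tau+o_\Q(A)$. Together with~\eqref{eq:first},
\[
\frac12\int_0^1\|\bm e\|^2dt\le\left(1+\frac{2(1-\tau)}\tau\right)R_iA+o_\Q(A).
\]
Lemma~\ref{lem:change} yields $F_i\le(2/v'-1)R_i<\gamma R_i$, a contradiction.
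\end{IEEEproof}

To pass from positions to digits, we use a well separated subset of the positions.

\begin{lemma}\label{lem:digits}
Let signals of energy at most $A$ be indexed by $\bs\in\{1,\dots,q\}^d$, and let $\hat{\bs}$ be an estimator.
\begin{itemize}
\item[(a)] Let $(r_i,F_i)$ be a profile, and let $g=g(A)\ge1$ satisfy $ge^{R_LA/d}\le qe^{o(A)}$. Suppose that
\[
\max_{\bs}\Pr\big(\|\hat{\bs}-\bs\|\ge ge^{R_{i-1}A/d}\big)\le e^{-F_iA+o(A)}\quad\text{for all } i.
\]
Then a subset of the signals forms a layered code with this profile.
\item[(b)] Suppose that $q\ge e^{rA/d}$ and $\max_{\bs}\E\|\hat{\bs}-\bs\|^\alpha\le q^\alpha e^{-FA+o(A)}$, where $F>\alpha r/d>0$. Then for every $0<\gamma<F/r$, a subset of the signals forms a layered code with $R_L=r$ and $F_i=\gamma R_i$.
\end{itemize}
\end{lemma}

\begin{corollary}\label{cor:nec}
Fix $P$ and let $m\to\infty$. Then
\begin{equation}\label{eq:gap}
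D_{\alpha,d}\ge\left(1+\frac P{\Gamma(\alpha/d)}\right)^{-\alpha m/(2d)}e^{-o(m)} .
\end{equation}
Moreover, if $k$ is fixed and $D_\alpha(C)$ remains bounded, then
\begin{equation}\label{eq:nec}
m\ge(1-o(1))\max_{1\le d\le k}\ \frac{2d\log p}{\log\big(1+dP/\Gamma(\alpha/d)\big)} .
\end{equation}
\end{corollary}

\begin{IEEEproof}
If~\eqref{eq:gap} fails, then along a subsequence some scheme has risk at most $e^{-FA}$, where $F>\alpha r/d$ and $rP>\frac12\log(1+P/\Gamma(\alpha/d))$. Restrict it to a grid with $q=\lceil e^{rA/d}\rceil$ points per side. Lemma~\ref{lem:digits}(b) with $\gamma=\alpha/d$ then contradicts Theorem~\ref{thm:m}.

For~\eqref{eq:nec}, place one position in each of $k$ consecutive intervals of length $q=\lfloor p/k\rfloor$. Fix $k-d$ of the entries and subtract their contribution from $\by$. Give the other $d$ entries magnitude $\theta_{\min}$. For each choice of their positions, choose signs that make the received energy at most $A'=dA$; such signs exist by averaging.

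Suppose that~\eqref{eq:nec} fails for this $d$. Then $q\ge e^{r'A'/d}$ along a subsequence, for some $r'>r$ with $r\,dP>\frac12\log(1+dP/\Gamma(\alpha/d))$. A bounded risk satisfies the hypothesis of Lemma~\ref{lem:digits}(b) with energy $A'$ and $F=\alpha r'/d$. Taking $\gamma=\alpha/d$ contradicts Theorem~\ref{thm:m} at SNR $dP$.
\end{IEEEproof}

With $\Gamma$ replaced by $1$, the right side of~\eqref{eq:nec} is the threshold of~\cite{JKR} for equal amplitudes. For $\alpha=2$, the term $d=1$ is $2\log p/\log(1+P/6)\ge12(\log p)/P$, and it applies to biased estimators as well.

\section{Achievability of the Lower Bound}\label{sec:ach}
We now show that Theorem~\ref{thm:conv} is tight whenever $m/A\to\infty$, however slowly.

\subsection{Performance of Tree Codes}
\begin{theorem}\label{thm:tree}
If $m/A\to\infty$, every profile that satisfies~\eqref{eq:region} is attained by a layered code.
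\end{theorem}

\begin{IEEEproof}
Merge the digits along each maximal linear piece of the convex minorant. Give the merged digit the largest of their exponents, which is the one at the right endpoint. This only strengthens~\eqref{eq:profile}, and it leaves the sum in~\eqref{eq:region} unchanged. We may thus assume that $F_i=\sum_{l\le i}\gamma_lr_l$ for all $i$. Set
\[
w_i=2r_i\Gamma(\gamma_i),\qquad \rho_i=\min\{\sqrt{\gamma_i},1\},\qquad \lambda_i=\frac{\sqrt{w_iA}}{1+\rho_i}.
\]
Then $\sum_iw_i\le1$ and $0=\rho_0<\rho_1\le\dots\le\rho_L\le1$.

Regard the tuples $(j_i,\dots,j_L)$ as the nodes at level $i$ of a tree. There are $e^{O(A)}$ nodes. Since $m/A\to\infty$, a random choice provides unit vectors $\bu_n$, one for each node $n$, whose pairwise inner products are at most $\delta=o(1)$ in magnitude. If $n_1,\dots,n_L$ are the nodes of the message $J$, send
\[
\bx_J=(1+L\delta)^{-1/2}\sum_i\sqrt{w_iA}\,\bu_{n_i},
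\]
which has energy at most $A$.

Give a node $n$ at level $i$ the weight $t_n=\lambda_i\langle\bu_n,\by\rangle-\lambda_i^2/2-\log M_i$. Its score is the largest total weight of a descending path that starts at $n$ and stops at any level. The decoder starts at the root and always moves to a child of highest score.

Suppose that its first error occurs at level $i$. Let $S$ be the score of $n_i$, and put
\[
U=\sum_{l\le i}\rho_lt_{n_l}=\sum_{l\le i}(\rho_l-\rho_{l-1})(t_{n_l}+\dots+t_{n_i})\le\max\{0,S\}.
\]
Some path that starts at a sibling of $n_i$ has total weight $T\ge S$. So either $U\le0$, or $T\ge U$ for one of these paths. The probability of this event is at most
\[
\E e^{-U}+\sum_{\text{paths}}\E e^{T-U}.
\]
Each exponent is affine in at most $2L$ of the Gaussian variables $\langle\bu_n,\by\rangle$, with linear coefficients $O(\sqrt A)$. Up to a factor $e^{O(\delta A)}$, we may therefore evaluate it as if $\delta=0$. In that case $T$ and $U$ are independent, and $\E e^T$ is the product of $1/M_l$ over the levels of the path. Hence $\sum_{\text{paths}}\E e^T\le L$. Finally,
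\begin{align*}
-\log\E e^{-U}&=\sum_{l\le i}\rho_l\left(\lambda_l\sqrt{w_lA}-\frac{(1+\rho_l)\lambda_l^2}2-\log M_l\right)\\
&=A\sum_{l\le i}\rho_l\left(\frac{w_l}{2(1+\rho_l)}-r_l\right)+o(A)=A\sum_{l\le i}\gamma_lr_l+o(A).
\end{align*}
Summing over first errors at levels $i,\dots,L$ gives~\eqref{eq:profile}.
\end{IEEEproof}

Combining the two bounds determines the optimal position error.

\begin{theorem}\label{thm:pos}
Let $A\to\infty$ and $m/A\to\infty$.
\begin{itemize}
\item[(a)] Fix a profile, and let $k=1$ and $\log p=R_LA+o(A)$. There are matrices and estimators with
\[
\max_{\btheta\in C_0}\Pr\big(|\hat s-s|\ge e^{R_{i-1}A}\big)\le e^{-F_iA+o(A)},\qquad i=1,\dots,L,
\]
if and only if~\eqref{eq:region} holds.
\item[(b)] Fix $k$ and $\alpha>0$, and let $(\log p)/A\to R\in(0,\infty]$. Then
\[
D_\alpha(C_0)=p^\alpha e^{-AE(r^*)+o(A)},\qquad r^*=\min\left\{R,\frac1{2\Gamma(\alpha)}\right\}.
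\]
\item[(c)] For every fixed $\alpha>0$ and $d\ge1$,
\[
-\frac1A\log D_{\alpha,d}\to\frac\alpha{2d\,\Gamma(\alpha/d)} .
\]
\end{itemize}
The impossibility statements hold for every $m$.
\end{theorem}

\begin{IEEEproof}
(a) Necessity follows from Lemma~\ref{lem:digits}(a) with $g=d=1$ and Theorem~\ref{thm:conv}. For sufficiency, write $s-1$ in the mixed radix $M_i=\lfloor e^{r_iA}\rfloor$ for $i<L$, with $M_L=\lceil p/(M_1\cdots M_{L-1})\rceil$. If digits $i,\dots,L$ are correct, then $|\hat s-s|<e^{R_{i-1}A}$. Now apply Theorem~\ref{thm:tree}.

(b) Suppose that a risk of at most $p^\alpha e^{-FA}$ is attained along a subsequence, with $F>E(r^*)$. Choose $r<r^*$ with $F>E(r)$, and note that $E(r)>\alpha r$. Fix the last $k-1$ positions at the end of the range, and let the first vary over $q=p-k+1$ values. Lemma~\ref{lem:digits}(b) and Theorem~\ref{thm:conv} give $2r\Gamma(\gamma)\le1$ for all $\gamma<F/r$. Thus $F\le E(r)$, a contradiction.

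For the upper bound, divide $\{1,\dots,p\}$ into $M=e^{r^*A+o(A)}\le p$ intervals of nearly equal length, taking $M=p$ if $r^*=R$. Give every position in interval $j$ the column $\sqrt m\,\bu_j$, with nearly orthogonal $\bu_j$ as above. If interval $j$ contains $N_j$ true positions, then
\[
\langle\bu_j,\by\rangle=\sqrt A\,N_j+\xi_j,\qquad \xi_j=\langle\bu_j,\beps\rangle+O(\delta\sqrt A).
\]
Estimate the counts by minimizing $\sum_j(\langle\bu_j,\by\rangle-\sqrt AN_j')^2$ over nonnegative integers $N_j'$ with sum $k$. With $g_j=N_j'-N_j$, the excess of this sum over its value at the true counts is at least $A\sum_j|g_j|-2\sqrt A\sum_jg_j\xi_j$. Pair the positive and negative units of $g$. An error then requires $\xi_j-\xi_i\ge\sqrt A$ for an occupied interval $i$ and some $j\ne i$.

For each $i$ this is the error event in the proof of Theorem~\ref{thm:tree} with $L=1$, up to a shift of the means by $O(\delta\sqrt A)$. The counts are therefore wrong with probability at most $ke^{-AE(r^*)+o(A)}$. If they are right and $M=p$, the support is exact. In the remaining case $r^*=1/(2\Gamma(\alpha))$, correct counts determine $\bs$ within $O(p/M)$, and $\alpha r^*=E(r^*)$. This proves (b).

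(c) Let $r=1/(2\Gamma(\alpha/d))$, so that $E(r)=\alpha r/d$, and let $q=\lceil e^{rA/d}\rceil$. Quantizing to $q^d$ cubes and using Theorem~\ref{thm:tree} with $L=1$ attains the exponent $\alpha r/d$. By Lemma~\ref{lem:digits}(b), a larger exponent would give a layered code with $R_L=r$ and $F_i=\gamma R_i$ for some $\gamma>\alpha/d$. This contradicts Theorem~\ref{thm:conv}.
\end{IEEEproof}

Table~\ref{tab} lists the exponents in (c). Unequal protection of the digits enlarges the region of attainable profiles, but in this regime it does not improve the exponent of any power of the error.

\subsection{Sufficient Conditions}
At fixed SNR we do not prove that Corollary~\ref{cor:nec} is exact. For one position and large $P$, the next result shows that it is correct up to the value of the constant $\Gamma(\alpha)$.

\begin{theorem}\label{thm:suff}
For every $\alpha>0$ there is a constant $c_\alpha$ such that the following hold for fixed $P>c_\alpha$ and $m\to\infty$. If $k=1$ and $m\ge2\log p/\log(P/c_\alpha)$, then $D_\alpha(C_0)\to0$. Also, $D_{\alpha,1}=O\big((P/c_\alpha)^{-\alpha m/2}\big)$.
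\end{theorem}

\begin{IEEEproof}
Let $\delta_i=1/(4i^2)$, and let $H_2$ be the binary entropy function. The Gilbert--Varshamov bound gives codes $\mathcal C_i\subset\{0,1\}^m$ of minimum distance at least $\delta_im$, with $\log|\mathcal C_i|\ge m(\log2-H_2(\delta_i))$. Put
\[
K=4(\alpha+1),\qquad g_i=4\sqrt K\,i^{3/2},\qquad \lambda_i=g_i+\sum_{l<i}\lambda_l .
\]
Then $\sum_{i\le L}\lambda_i\le c\,2^L$, where $c=\sum_ig_i2^{-i}$. Let $L=\lfloor\log_2(\sqrt P/c)\rfloor$, and use the signals $\sum_{i\le L}\lambda_i\bm c_i$ with $\bm c_i\in\mathcal C_i$. Their energy is at most $mP$. Since $\sum_iH_2(\delta_i)<\infty$, there are at least $(P/c_\alpha)^{m/2}$ of them for a suitable $c_\alpha$. Assign them to the positions in lexicographic order, with $\bm c_L$ most significant.

Two signals whose highest differing level is $i$ have squared distance at least $\delta_img_i^2=4Kim$, and their positions differ by less than $2^{im}$. Nearest neighbor decoding makes such an error only if $\|\beps\|^2\ge Kim$, which has probability at most $2^{m/2}e^{-Kim/4}$. The risk is thus at most
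\[
\sum_{i\ge1}2^{\alpha im+m/2}e^{-(\alpha+1)im}\to0 .
\]
Quantizing $[0,1]$ to $\lfloor(P/c_\alpha)^{m/2}\rfloor$ points gives the last claim.
\end{IEEEproof}

\begin{table}
\centering
\begin{tabular}{|c|c|c|}\hline
Range&$\lim-A^{-1}\log D_{\alpha,d}$&Converse\\\hline\hline
$d=1,\ \alpha\ge2$&$\alpha/(4(\alpha+1))$&\cite{Bur84,Bur85}\\\hline
$\alpha\ge d$&$\alpha/(4(\alpha+d))$&Theorem~\ref{thm:pos}\\\hline
$0<\alpha\le d$&$\alpha/\big(2(\sqrt\alpha+\sqrt d)^2\big)$&Theorem~\ref{thm:pos}\\\hline
\end{tabular}
\caption{Optimal exponents of the $\alpha$-th error moment in dimension $d$ when $m/A\to\infty$.}\label{tab}
\end{table}

\section{Conclusions}
We determined all attainable error profiles of layered codes, with positive rates and exponents, on the energy-limited Gaussian channel. This gave the exact exponent of every moment of the position error, both for a fixed number of entries of equal known amplitude and for a continuous parameter of any fixed dimension. The same auxiliary channel gave necessary conditions on the number of measurements at fixed SNR, for every estimator and every matrix that meets the column constraint. The exact exponent at fixed SNR is not determined here, and our constructions do not cover unknown amplitudes or growing sparsity.

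\appendices
\section{}
We use It\^o's formula and Girsanov's theorem~\cite{KS}. All drifts are bounded, so all stochastic exponentials are martingales.

\subsection{Proof of Lemma~\ref{lem:aux}}
(a) Since $e^{\ell_j(t)}$ is the density of $W_{[0,t]}$ given $J=j$, the posterior is $\pi_t$. Hence $\bmu_i=\E[\bx_J\mid\G_i]$ and $\E[\bD_i\mid\G_i]=0$. Let $\Lambda_i$ be the average of $e^{\ell_j}$ over the messages with $j_{>i}=J_{>i}$. From $de^{\ell_j}=e^{\ell_j}\langle\bm b(j,\pi_t),dW\rangle$ we obtain
\begin{equation}\label{eq:Lambda}
d\Lambda_i=\Lambda_i\langle\bm b^{(i)},dW\rangle,\qquad \bm b^{(i)}=\E[\bm b\mid\G_i]=\sum_{l>i}a_l\bD_l .
\end{equation}
Now $\Lambda_i$ is the density of $W$ given $J_{>i}$. By Girsanov's theorem, $W^{(i)}=W-\int\bm b^{(i)}dt$ is a $\G_i$-Brownian motion. The cases $i=0$ and $i=L$ prove (a).

(b) The conditional information density of $J_i$ at time $v$ is
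\[
\log\frac{\Lambda_{i-1}(v)}{\Lambda_i(v)}=\log\big(M_i\,\pi_v(J_i\mid J_{>i})\big)\le\log M_i .
\]
Since $\bm b^{(i-1)}-\bm b^{(i)}=a_i\bD_i$, equation~\eqref{eq:Lambda} shows that it also equals
\[
V_i(v)+a_i\int_0^v\langle\bD_i,dW^{(i-1)}\rangle .
\]
The stochastic integral has mean zero. Its variance is at most $4A$, because $\|\bD_i\|\le2\sqrt A$. Both claims follow.

(c) Apply It\^o's formula to $\bmu_i=\sum_j\bx_je^{\ell_j}/\sum_je^{\ell_j}$, where both sums run over $j_{>i}=J_{>i}$. This gives $d\bmu_i=C_i\,dW^{(i)}$, with
\[
C_i=\E\big[(\bx_J-\bmu_i)(\bm b-\bm b^{(i)})^T\mid\G_i\big]=\sum_{l\le i}a_l\,\E[\bD_l\bD_l^T\mid\G_i].
\]
The mixed terms vanish because $\E[\bD_l\mid\G_l]=0$ and $\bD_{l'}$ is $\G_l$-measurable for $l'>l$. For the same reason, $\Sigma_i=\sum_{l\le i}\E[\bD_l\bD_l^T\mid\G_i]$. As $a_l\ge1/2$, we have $0\preceq\Sigma_i\preceq2C_i$. By the It\^o isometry,
\[
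\E\int_0^1\|\Sigma_i\|_F^2dt\le4\,\E\int_0^1\|C_i\|_F^2dt=4\big(\E\|\bmu_i(1)\|^2-\E\|\bmu_i(0)\|^2\big)\le4A .
\]
Finally, by the Cauchy--Schwarz inequality,
\[
\E\left(\int_0^v\langle\bm h,\bD_i\rangle dt\right)^2\le\E\int_0^1\bm h^T\Sigma_i\bm h\,dt\le4A\,\E\int_0^1\|\Sigma_i\|_F\,dt\le8A^{3/2}.\tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma~\ref{lem:change}}
Define a law $\mathbb P$ by
\[
\frac{d\mathbb P}{d\Q}=\exp\left(\int_0^1\langle\bm e,dB\rangle-\frac12\int_0^1\|\bm e\|^2dt\right).
\]
Under $\mathbb P$, the process $B-\int\bm e\,dt$ is a Brownian motion independent of $J$. So $\by\sim\mathcal N(\bx_J,\mathbf I_m)$ given $J$, and~\eqref{eq:profile} bounds the $\mathbb P$-probability of the error by $e^{-F_iA+o(A)}$.

Under $\Q$, the stochastic integral has variance $O(A)$. Hence for each $\eta>0$ there is an event of $\Q$-probability at least some constant $c>0$ on which the error occurs and $d\mathbb P/d\Q\ge e^{-(f+\eta)A}$. It follows that $F_i\le f+\eta$.\hfill$\blacksquare$

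\subsection{Proof of Lemma~\ref{lem:digits}}
(a) Let $g_i=4\lceil ge^{R_{i-1}A/d}\rceil$ for $i\le L$, and let $g_{L+1}=\min\{q,ge^{R_LA/d}\}$. Put $N_i=\lfloor g_{i+1}/(2g_i)\rfloor=e^{r_iA/d+o(A)}$. Use the indices
\[
\bs=(1,\dots,1)+\sum_{i=1}^Lg_iJ_i,\qquad J_i\in\{0,\dots,N_i-1\}^d .
\]
By induction, $\sum_{l\le i}g_l(N_l-1)<g_{i+1}/2$. So these indices lie in the grid, and two of them whose highest differing digit is $i$ are more than $g_i/2$ apart. Round $\hat{\bs}$ to the nearest one. An error in one of the digits $i,\dots,L$ then forces $\|\hat{\bs}-\bs\|\ge g_i/4\ge ge^{R_{i-1}A/d}$.

(b) Take $r_i=r/L$ and $g=qe^{-rA/d}$. By Markov's inequality, the tail bounds in (a) hold with exponents
\[
F-\frac\alpha d(r-R_{i-1})=c_L+\frac\alpha dR_i,\qquad c_L=F-\frac{\alpha r}d\Big(1+\frac1L\Big).
\]
Choose $L$ so large that $c_L>0$ and $F/r-\alpha/(dL)\ge\gamma$. These exponents are then at least $(c_L/r+\alpha/d)R_i\ge\gamma R_i$, and (a) applies.\hfill$\blacksquare$

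\end{document}
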